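# Restricted isometry of radial Fourier lines: optimal reconstructions of curved edges and stability of $\ell^p$-analysis minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing is commonly demonstrated on a phantom whose Fourier transform is known on a few equispaced lines through the origin. The usual restricted isometry theory does not cover this deterministic pattern. We prove that $M$ such lines, with bandwidth at least $M^2$ and the standard density compensation, preserve up to $O(M^{-2})$ the inner product of the indicator functions of any two sets in the unit disc that are intersections of unit discs. Hence superpositions of such sets with summable coefficients, and with arbitrarily many overlapping edges, are recovered by a convex program with $L^2$-error $O(M^{-1}+\varepsilon)$ at noise level $\varepsilon$. No method and no choice of $M$ lines has a better rate on this class. Linear methods cannot beat $M^{-1/2}$, and neither can any method once straight edges are admitted. We also prove stability of $\ell^p$-analysis minimization from radial lines, $0<p\le1$, for undecimated shearlets of sufficiently high order, which may be compactly supported and non-tight. For noise-free phantoms with finitely many smooth, positively curved edges, it gives the rate $M^{-1}$ after clipping.

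## 1 Introduction

Consider an image $f$ that is accessible only through linear measurements $y\approx Af$. If $f$ is compressible under a redundant transform $\Psi$, a standard reconstruction is the analysis formulation
$$\min_g\|\Psi g\|_p^p\quad\text{subject to}\quad\|y-Ag\|\le\varepsilon,\qquad 0<p\le1. \tag{$\mathrm P_A$}$$
Ma [21] studied the stability of this problem for non-tight frames under a restricted isometry property (RIP). The experiment in that paper uses shearlets and a phantom whose Fourier transform is sampled on 30 radial lines. Radial lines are natural in magnetic resonance imaging, and by the Fourier slice theorem they are the data of sparse-angle tomography. They already appear in the opening experiment of [7].

The RIP is not verified for this pattern in [21], and the usual proofs of it need randomness. Moreover, [21] observes that a highly redundant transform can have more significant coefficients than the image has pixels. This leaves a basic question. Do radial lines have a restricted isometry property for images with edges, and what accuracy can $M$ lines deliver?

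### 1.1 Overview of related work

**Analysis approach with random measurements.** The RIP adapted to a frame was introduced in [6] and established for randomly subsampled orthonormal systems in [16]. Gaussian bounds that go beyond counting coefficients are given in [11]. These results do not apply to deterministic lines.

**Shearlets and Fourier measurements.** Kutyniok and Lim [17] obtain almost optimal rates for cartoon-like images whose edges have non-vanishing curvature. They use dualizable shearlets, separate minimizations for each shear and isolated random frequencies, and they explicitly set aside sampling along lines. The idea that curvature spreads an edge evenly over the directions comes from their work. Obstacles to applying the general frame theory to shearlets are analyzed in [2].

**Sampling along lines.** Classically, $M$ projections resolve a compactly supported image up to frequency of order $M$ [19, 23]. For an image with edges this corresponds to an $L^2$-error of order $M^{-1/2}$. Alberti, Felisi, Santacesaria and Trapasso [3] prove an RIP for wavelets and random angles. They derive the rate $M^{-1/4}$, up to logarithms, for cartoon-like images without a curvature assumption, and leave curvelets and shearlets open. Random blocks of measurements are treated in [4], and point sources on radial lines in [9].

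A single homogeneous convex body is determined by four suitable projections [10]. Longinetti [20] showed that two such bodies of bounded size with the same $M$ projections differ by an area $O(M^{-2})$. This is the closest precedent for our rate. It concerns one convex set and does not extend to superpositions of convex sets, as Theorem 2.6(ii) shows.

### 1.2 Contribution

We call an intersection of unit discs that lies in the unit disc a *curved set*.

- Equispaced radial lines of bandwidth at least $M^2$ preserve inner products of curved sets up to $CM^{-2}$ (Theorem 2.4). There is no randomness, no logarithmic factor and no separation condition. Other patterns with small gaps are covered too.
- On the closed absolutely convex hull of the curved sets, the best worst-case $L^2$-error from $M$ lines has exact order $M^{-1}$. Equispaced lines and a convex synthesis program attain it, stably under noise (Theorems 2.5 and 2.6).
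- Both nonlinearity and curvature are needed. Without either of them the worst-case error is at least $cM^{-1/2}$, for every choice of lines (Theorem 2.6).
- Problem $(\mathrm P_A)$ is stable on radial lines for every $0<p\le1$, for undecimated shearlets of sufficiently high order (Theorem 2.8). Neither tightness nor an identifiable dual in the sense of [21] is assumed. For smooth phantoms with positively curved edges and exact data, the clipped solution has error $O(M^{-1})$ (Corollary 2.9).

### 1.3 Outline

Section 2 contains the concepts and results, and Section 3 the proofs. Section 4 discusses limitations and open questions. A kernel estimate for shearlets is proved in the appendix.

**Notation.** Images are real-valued functions on $\mathbb R^2$, and $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We write $\mathbb D$ for the closed unit disc, $e_\theta=(\cos\theta,\sin\theta)$, $e_\theta^\perp=(-\sin\theta,\cos\theta)$ and $\langle t\rangle=(1+|t|^2)^{1/2}$. We fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

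The positive constants $c,C$ are absolute, except in statements about shearlets. There they may depend on $p$ and the generators, and in Corollary 2.9 on the phantom. They never depend on the sampling pattern.

## 2 Radial lines: restricted isometry and stability

### 2.1 Radial patterns

**Definition 2.1.** Let $M\ge2$. A *radial pattern of order $M$* consists of a finite set $\Theta\subset[0,\pi)$, weights $w_\theta\ge0$ and a bandwidth $n\in[M^2,\infty)$ such that
$$\mathcal E(F):=\int_0^\pi F(\theta)\,d\theta-\sum_{\theta\in\Theta}w_\theta F(\theta)$$
vanishes for $F(\theta)=e^{2ik\theta}$, $|k|<M$. The measurements and their norm are
$$Af=\big(\hat f(re_\theta)\big)_{\theta\in\Theta,\ |r|\le n},\qquad \|y\|^2=\frac1{(2\pi)^2}\sum_{\theta\in\Theta}w_\theta\int_{-n}^n|y(\theta,r)|^2\,|r|\,dr .$$

The main example is $M$ equispaced lines with $w_\theta=\pi/M$.

More generally, such weights exist whenever all cyclic gaps of $\Theta$ are at most $1/(4M)$, by a standard argument (cf. [22]). Let a real combination $q$ of the above exponentials be non-negative on $\Theta$. By Bernstein's inequality its negative part satisfies $\int q_-\le\|q'\|_1/(4M)\le\frac12\|q\|_1$. Thus $\int q\ge0$, and Farkas' lemma provides the weights.

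### 2.2 The dictionary of curved sets

**Definition 2.2.** Let $\mathcal K$ be the family of non-empty sets $K\subset\mathbb D$ that are intersections of arbitrarily many closed discs of radius 1. Let $\mathcal B$ be the closure in $L^2$ of the convex hull of $\{\pm1_K:K\in\mathcal K\}$, and put
$$\|f\|_{\mathcal K}=\inf\{t>0:f\in t\mathcal B\}.$$

This is the atomic norm [8] of the dictionary, and $\|\sum_ic_i1_{K_i}\|_{\mathcal K}\le\sum_i|c_i|$. The sets may have corners, and their edges may cross or touch.

We use two facts from convex geometry [25, Section 3.2]. First, every compact convex subset of $\mathbb D$ with a $C^2$ boundary of curvature at least 1 belongs to $\mathcal K$. Second, every $K\in\mathcal K$ is a Minkowski summand of $\mathbb D$. Therefore the boundary point $x_K(\alpha)$ with outer normal $e_\alpha$ is unique and Lipschitz in $\alpha$, and
$$x_K'(\alpha)=\rho_K(\alpha)\,e_\alpha^\perp,\qquad 0\le\rho_K\le1\quad\text{a.e.}\tag{2.1}$$

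The class also contains piecewise smooth images.

**Proposition 2.3.** *If $a\in C^2(\mathbb R^2)$ is supported in $\frac12\mathbb D$ and $K\in\mathcal K$, then $\|a1_K\|_{\mathcal K}\le C\|a\|_{C^2}$.*

*Proof.* We may assume that $\|a\|_{C^2}$ is a small constant. Then $q=1-|x|^2+a$ is strictly concave, and its level curves in $\mathbb D$ have curvature at least 1. So $K\cap\{q\ge t\}$ is empty or belongs to $\mathcal K$ for $t\ge0$. Integration over $0\le t\le2$ gives $\|q_+1_K\|_{\mathcal K}\le2$. Finally, $a=q_+-(1-|x|^2)_+$, and the same bound applies to the second term. ∎

Other support sizes and other positive lower bounds on the curvature reduce to these by dilation.

### 2.3 Restricted isometry property

The following is our main result.

**Theorem 2.4.** *For every radial pattern of order $M$ and all $f,g$ of finite $\mathcal K$-norm,*
$$\big|\langle Af,Ag\rangle-\langle f,g\rangle\big|\le\frac{C}{M^2}\,\|f\|_{\mathcal K}\|g\|_{\mathcal K}.$$
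*In particular, if $M^2\ge Cs/\delta$, then*
$$(1-\delta)\|f\|_2^2\le\|Af\|^2\le(1+\delta)\|f\|_2^2\qquad\text{whenever }\|f\|_{\mathcal K}\le\sqrt s\,\|f\|_2 .$$

The number of lines thus grows like the square root of the effective sparsity $s$.

### 2.4 Stability for the synthesis formulation and its optimality

Consider the convex problem
$$\min_g\|g\|_{\mathcal K}\quad\text{subject to}\quad\|y-Ag\|\le\varepsilon.\tag{$\mathrm P_S$}$$

**Theorem 2.5.** *Let $A$ come from a radial pattern of order $M$, let $\|f\|_{\mathcal K}<\infty$ and let $\|y-Af\|\le\varepsilon$. Then $(\mathrm P_S)$ has a solution, and every solution $f^*$ satisfies*
$$\|f-f^*\|_2\le2\varepsilon+\frac CM\,\|f\|_{\mathcal K}.$$

The next theorem concerns arbitrary lines, with exact data and unlimited bandwidth. We call $h\in L^2(\mathbb D)$ a *ghost* if $\hat h$ vanishes on the given lines.

**Theorem 2.6.** *For any $M\ge2$ lines through the origin the following hold.*

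(i) *There is a ghost $h\in\mathcal B$ with $\|h\|_2\ge cM^{-1}$.*

(ii) *If $\mathcal K$ is replaced in the definition of $\mathcal B$ by the family of all squares in $\mathbb D$, there is a ghost $h\in\mathcal B$ with $\|h\|_2\ge cM^{-1/2}$.*

(iii) *If $\mathcal L:L^2(\mathbb D)\to L^2(\mathbb R^2)$ is bounded, linear and vanishes on ghosts, then $\|1_B-\mathcal L1_B\|_2\ge cM^{-1/2}$ for some disc $B\subset\mathbb D$ with radius in $[\frac14,\frac12]$.*

Since $h$ and $-h$ produce the same data, Theorems 2.5 and 2.6(i) give, for exact data,
$$\inf_{M\text{ lines}}\ \inf_{\text{reconstruction maps}}\ \sup_{f\in\mathcal B}\|f-f^*\|_2\asymp\frac1M .$$
Choosing the lines adaptively does not help, as one sees by applying (i) to the lines chosen for $f=0$.

### 2.5 Stability for the analysis formulation

We use the continuum model of the undecimated shearlet transform [18]. For $\lambda=(j,k,\iota)$ with integers $j\ge0$, $|k|\le\lceil2^{j/2}\rceil$ and $\iota\in\{0,1\}$, put
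$$R_\lambda=2^j,\qquad T_\lambda=\begin{pmatrix}2^j&k2^{j/2}\\0&2^{j/2}\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}^{\iota},\qquad\psi_\lambda=|\det T_\lambda|\,\psi(T_\lambda\,\cdot).$$
There is one further index $\lambda=0$, with $R_0=1$, $T_0=I$ and $\psi_0=\varphi$.

**Definition 2.7.** The system $(\psi_\lambda)$ has *order $L$* if
$$|\partial^\gamma\hat\psi(\eta)|\le C\min(1,|\eta_1|)^L\langle\eta\rangle^{-L},\qquad|\partial^\gamma\hat\varphi(\eta)|\le C\langle\eta\rangle^{-L}\qquad(|\gamma|\le L),$$
and $0<c_1\le G:=\sum_\lambda|\hat\psi_\lambda|^2\le c_2$ everywhere.

Compactly supported systems exist for every $L$. One can take $\varphi\in C_c^\infty$ with $\hat\varphi\neq0$ on $[-2,2]^2$, and $\psi=\partial_1^{2L}\varphi$.

This transform is infinitely redundant, so we measure sparsity by area, with one budget for each subband. This is in the spirit of sparsity in levels [1]. We set
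$$\|\Psi f\|_p^p=\sum_\lambda\int|\psi_\lambda*f|^p,\qquad\sigma_s(\Psi f)_p^p=\sum_\lambda\ \inf_{|S|\le s/R_\lambda^2}\int_{\mathbb R^2\setminus S}|\psi_\lambda*f|^p .$$

**Theorem 2.8.** *For every $0<p\le1$ there is $L_p$ such that each shearlet system of order $L_p$ admits constants $c_0,C$ with the following property. Let $A$ come from a radial pattern of order $M$, and let $f,f^*\in L^1\cap L^2$ satisfy*
$$\|y-Af\|\le\varepsilon,\qquad\|y-Af^*\|\le\varepsilon,\qquad\|\Psi f^*\|_p\le\|\Psi f\|_p<\infty .$$
*Then*
$$\|f-f^*\|_p^p+\|\Psi(f-f^*)\|_p^p\le C\,\sigma_{c_0M}(\Psi f)_p^p+C\,M^{1-p/2}\varepsilon^p .$$

This covers every minimizer of $(\mathrm P_A)$ over $L^1\cap L^2$, also under further constraints that $f$ satisfies.

**Corollary 2.9.** *If $L_p$ is chosen large enough, the following holds in the setting of Theorem 2.8. Let $f$ be a finite sum of functions $a1_B$, where $a\in C^\infty$ and $B$ is compact and convex with a $C^\infty$ boundary of positive curvature. Then $\|\Psi f\|_p<\infty$ and*
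$$\|f-f^*\|_p^p\le C\big(M^{-2}+M^{1-p/2}\varepsilon^p\big).$$
*If $\varepsilon=0$ and $f^*$ is clipped to a fixed bounded interval containing the range of $f$, the $L^2$-error is at most $C/M$.*

The constant is uniform over the discs in Theorem 2.6(iii). On these discs, shearlet analysis minimization therefore has a better rate than every linear method.

## 3 Proofs

The upper bounds use the sampling pattern through the following estimate.

**Lemma 3.1.** *For smooth $\pi$-periodic $F$ and $k\in\{1,3\}$ we have $|\mathcal E(F)|\le CM^{-k}\int_0^\pi|F^{(k)}|$.*

*Proof.* By the Erdős–Turán inequality, the probability measure $\pi^{-1}\sum w_\theta\delta_\theta$ has discrepancy at most $C/M$. Integration by parts gives the case $k=1$. By Jackson's theorem there is a combination $q$ of the $e^{2il\theta}$, $|l|<M$, with $\|F'-q'\|_1\le CM^{-2}\|F'''\|_1$. Since $\mathcal E(F)=\mathcal E(F-q)$, the case $k=3$ follows. ∎

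### 3.1 Proof of Theorems 2.4 and 2.5

In polar coordinates the defect in Theorem 2.4 is a quadrature error in $\theta$. We show that it comes from lines that are nearly tangent to both sets, and then estimate how many such lines there are. We start with a boundary formula.

**Lemma 3.2.** *Let $R\ge1$ and $W(a)=(1+R\sin^2a)^{-1}$. There are smooth functions $Q_1,Q_2$ with $Q_l(a+\pi)=(-1)^lQ_l(a)$ and $|Q_l^{(k)}|\le CR^{k/2}W$ for $0\le k\le3$ such that, for $K\in\mathcal K$ and $r\ne0$,*
$$\widehat{1_K}(re_\theta)=\int_0^{2\pi}e^{-ire_\theta\cdot x_K(\alpha)}\Big(\frac ir\rho_K(\alpha)Q_1(\alpha-\theta)+\frac R{r^2}Q_2(\alpha-\theta)\Big)d\alpha .$$
*In particular, $|\widehat{1_K}(\xi)|\le C|\xi|^{-3/2}$ for $|\xi|\ge1$.*

*Proof.* Let $E(\alpha)$ denote the exponential. The divergence theorem and (2.1) give
$$\widehat{1_K}(re_\theta)=\frac ir\int_0^{2\pi}E\,\rho_K\cos(\alpha-\theta)\,d\alpha,\qquad E'=ir\rho_K\sin(\alpha-\theta)\,E .$$
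Put $\zeta(a)=\chi(\sqrt R\sin a)$. Split the integrand with $\zeta$ and $1-\zeta$, and integrate the second part by parts. This gives the formula with
$$Q_1=\zeta\cos,\qquad Q_2=-R^{-1}\big((1-\zeta)\cot\big)'.$$
The derivative bounds hold because $|\sin a|\le R^{-1/2}$ on the support of $\zeta$ and $|\sin a|\ge\frac12R^{-1/2}$ on the support of $1-\zeta$. For the last claim take $R=|r|$ and use $\int_0^{2\pi}W\le CR^{-1/2}$. ∎

Fix $K,K'\in\mathcal K$. For $(\alpha,\beta)\in[0,2\pi)^2$ put
$$z=x_K(\alpha)-x_{K'}(\beta),\qquad u=\frac{|e_\alpha\cdot z|}{|z|},\qquad v=\frac{|e_\beta\cdot z|}{|z|}.$$
Then $|z|\le2$, and $u=v=0$ means that the chord $z$ lies on a common tangent. Let $\tau$ range over the powers of two in $(0,2]$, and define
$$\Omega(\tau,U,V)=\{(\alpha,\beta):\ \tau\le|z|<2\tau,\ u\le U,\ v\le V\}.$$

**Lemma 3.3.** *Let $c_*=1/100$.*

(a) *For all $\tau,U,V$ we have $|\Omega(\tau,U,V)|\le C\min(U,V)$.*

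(b) *There are $\nu_\tau\ge0$ with $\sum_\tau\tau\nu_\tau\le C$ such that $|\Omega(\tau,U,V)|\le C\nu_\tau UV$ whenever $U,V\le c_*\tau$.*

*Proof.* (a) By symmetry it suffices to prove the bound $CV$, and we may assume $V\le\frac12$. Fix $\alpha$. For $\beta$ in the corresponding section of $\Omega$, write $z(\beta)=s(\beta)e_\beta+t(\beta)e_\beta^\perp$. Then $|s|\le2\tau V$ and $|t|\ge\tau/2$.

Let $\beta,\beta'$ lie in the section. Since $x_{K'}(\beta)$ maximizes $e_\beta\cdot x$ over $K'$,
$$e_\beta\cdot z(\beta')\ge e_\beta\cdot z(\beta)\ge-2\tau V .$$
Hence $t(\beta')\sin(\beta-\beta')\ge-4\tau V$, and the same holds with $\beta,\beta'$ exchanged. If $t(\beta)$ and $t(\beta')$ have the same sign, it follows that $|\sin(\beta-\beta')|\le8V$. So the section has measure at most $CV$.

(b) Tile $[0,2\pi)^2$ by a grid of congruent squares with side between $c_*\tau/2$ and $c_*\tau$. Call a square *active* if it meets $\Omega(\tau,c_*\tau,c_*\tau)$, and let $\nu_\tau$ be the number of active squares. By (2.1), the Lipschitz map $\Gamma=(e_\alpha\cdot z,\ e_\beta\cdot z)$ has Jacobian matrix
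$$\begin{pmatrix}e_\alpha^\perp\cdot z&-\rho_{K'}(\beta)\sin(\alpha-\beta)\\-\rho_K(\alpha)\sin(\alpha-\beta)&e_\beta^\perp\cdot z\end{pmatrix}.$$

At a point of $\Omega(\tau,c_*\tau,c_*\tau)$ the diagonal entries have modulus at least $0.9\tau$, and $|\sin(\alpha-\beta)|\le u+v\le2c_*\tau$. The diagonal entries vary by at most $4c_*\tau$ over a square. On an active square they therefore have fixed signs and modulus at least $\tau/2$, while the other entries have modulus at most $4c_*\tau$.

After changing the signs of the components of $\Gamma$ if necessary, the symmetric part of the Jacobian is at least $\frac\tau4I$. Thus $\Gamma$ is injective on the square and its inverse is $(4/\tau)$-Lipschitz. Since $\Gamma$ maps $\Omega(\tau,U,V)$ into a rectangle of area $16\tau^2UV$, each active square contributes at most $256\,UV$ to $|\Omega(\tau,U,V)|$.

It remains to count. In an active square $I\times I'$, the angle $\beta$ lies within $6c_*\tau$ of $\alpha$ or of $\alpha+\pi$, modulo $2\pi$. So each $I$ occurs in at most $C$ active squares. Moreover, for every $\alpha\in I$, one of
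$$|x_K(\alpha)-x_{K'}(\alpha)|,\qquad|x_K(\alpha)-x_{K'}(\alpha+\pi)|$$
lies in $[\tau/2,3\tau]$. Hence $\tau\nu_\tau$ is at most $C$ times the measure of the set of $\alpha$ with this property. Each $\alpha$ has the property for at most six values of $\tau$, so $\sum_\tau\tau\nu_\tau\le C$. ∎

*Proof of Theorem 2.4.* The map $A$ is bounded on $L^2(\mathbb D)$. By bilinearity and continuity it suffices to treat $f=1_K$ and $g=1_{K'}$.

*Step 1: decomposition into scales.* Let $R_*$ be the largest power of two not exceeding $M^2$. Write both inner products in polar frequency coordinates and insert the factor $\chi(r/R_*)$. By Lemma 3.2 and $\sum w_\theta=\pi$, this changes each of them by at most
$$C\int_{R_*/2}^\infty r^{-2}dr\le CM^{-2}.$$
With $\chi_1(r)=\chi(r)-\chi(2r)$ we have
$$\chi(r/R_*)=\chi(r)+\sum_{R=2,4,\dots,R_*}\chi_1(r/R).$$
The term $\chi(r)$ produces a function of $\theta$ with bounded third derivative, because $K,K'\subset\mathbb D$. Its quadrature error is $O(M^{-3})$. It remains to prove
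$$\sum_R|\mathcal E(F_R)|\le CM^{-2},\qquad F_R(\theta)=\int\chi_1(r/R)\,\widehat{1_K}(re_\theta)\,\overline{\widehat{1_{K'}}(re_\theta)}\,|r|\,dr.\tag{3.1}$$

*Step 2: one pair of boundary points.* By Lemma 3.2, $F_R=\iint\Phi_{\alpha\beta}\,d\alpha\,d\beta$, where
$$\Phi_{\alpha\beta}(\theta)=\sum_{l,l'=1}^2c_{ll'}(\alpha,\beta)\,\kappa_{l+l'}(Re_\theta\cdot z)\,Q_l(\alpha-\theta)\,Q_{l'}(\beta-\theta).$$
Here $|c_{ll'}|\le1$, and $\kappa_m(t)=\int\chi_1(r)r^{-m}|r|e^{-irt}dr$ is a fixed Schwartz function of parity $(-1)^m$. So $\Phi_{\alpha\beta}$ is $\pi$-periodic. With $\Lambda=\max(\sqrt R,R|z|)$ and $k\le3$,
$$|\Phi_{\alpha\beta}^{(k)}(\theta)|\le C\Lambda^k\langle Re_\theta\cdot z\rangle^{-6}W(\alpha-\theta)W(\beta-\theta).$$
Put $\omega(t)=\min(t,t^3)$. Lemma 3.1 gives
$$|\mathcal E(\Phi_{\alpha\beta})|\le C\,\omega(\Lambda/M)\int_0^\pi\langle Re_\theta\cdot z\rangle^{-6}W(\alpha-\theta)W(\beta-\theta)\,d\theta.\tag{3.2}$$

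The pairs with $|z|<R^{-1/2}$ contribute at most $C(\sqrt R/M)^3R^{-1}$ to $|\mathcal E(F_R)|$. The sum of this bound over $R\le M^2$ is $O(M^{-2})$.

Now let $|z|\ge R^{-1/2}$. Since $u\le|\sin(\alpha-\theta)|+|e_\theta\cdot z|/|z|$, we have
$$W(\alpha-\theta)\le2\,\langle Re_\theta\cdot z\rangle^2(1+Ru^2)^{-1},$$
and likewise for $\beta$ and $v$. Also $\int_0^\pi\langle Re_\theta\cdot z\rangle^{-2}d\theta\le C/(R|z|)$. So (3.2) yields
$$|\mathcal E(\Phi_{\alpha\beta})|\le C\,\frac{\omega(R|z|/M)}{R|z|}\cdot\frac1{(1+Ru^2)(1+Rv^2)} .$$

*Step 3: summation.* Let $U,V$ range over $\{2^lR^{-1/2}:l\ge0\}$. Then $(1+Ru^2)^{-1}\le4\sum_U(RU^2)^{-1}1_{\{u\le U\}}$. The pairs with $|z|\ge R^{-1/2}$ therefore contribute at most
$$C\sum_{\tau>R^{-1/2}/2}\frac{\omega(R\tau/M)}{R\tau}\sum_{U,V}\frac{|\Omega(\tau,U,V)|}{R^2U^2V^2}.\tag{3.3}$$

By Lemma 3.3(b), the terms of the inner sum with $U,V\le c_*\tau$ add up to at most $C\nu_\tau/R$. Their contribution to (3.3) is at most
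$$\frac C{M^2}\sum_\tau\min\Big(\frac{R\tau}M,\frac M{R\tau}\Big)\,\tau\nu_\tau .$$
Summing first over $R$ and then over $\tau$ gives $CM^{-2}$.

By Lemma 3.3(a), the remaining terms of the inner sum add up to at most
$$CR^{-2}\sum_{U>c_*\tau}U^{-2}\sum_VV^{-1}\le CR^{-3/2}\tau^{-2}.$$
Since $\omega(t)\le t^{5/2}$, their contribution to (3.3) is at most
$$CM^{-5/2}\sum_{\tau>R^{-1/2}/2}\tau^{-1/2}\le CM^{-5/2}R^{1/4}.$$
The sum over $R\le M^2$ is again $O(M^{-2})$. This proves (3.1). ∎

*Proof of Theorem 2.5.* A solution exists because $\mathcal B$ is weakly compact and $A$ is bounded on $L^2(\mathbb D)$. The difference $h=f-f^*$ satisfies $\|Ah\|\le2\varepsilon$ and $\|h\|_{\mathcal K}\le2\|f\|_{\mathcal K}$. Theorem 2.4 gives $\|h\|_2^2\le4\varepsilon^2+CM^{-2}\|f\|_{\mathcal K}^2$. ∎

### 3.2 Proof of Theorem 2.6

Let $B_\rho$ be the centered disc of radius $\rho$. We have $\widehat{1_{B_\rho}}(\xi)=2\pi\rho J_1(\rho|\xi|)/|\xi|$. The asymptotics of the Bessel function $J_1$, together with continuity for bounded $\xi$, give
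$$\int_{1/4}^{1/2}|\widehat{1_{B_\rho}}(\xi)|^2\,d\rho\ge c\,\langle\xi\rangle^{-3}.\tag{3.4}$$

*Parts (i) and (ii).* We construct a ghost concentrated near a segment. After adding a line we may assume that $M$ is even. Let $P$ be a product of $M$ real linear forms, one vanishing on each line. Rotate and normalize so that $\max_\theta|P(e_\theta)|=P(1,0)=1$. Bernstein's inequality gives $|\partial_\theta P(e_\theta)|\le M$.

Put
$$b(t)=t^{M-1}\Big(\frac{\sin(t/(8M))}{t/(8M)}\Big)^{2M},\qquad g_0(r)=\frac{\int_0^rb}{\int_0^\infty b},\qquad g(r)=\int_1^2g_0(r/t)\,dt .$$
Then $g(r)/r^M$ is even and entire, and it is bounded by a polynomial in $|r|$ times $e^{|\operatorname{Im}r|/4}$. For $r>0$ we have $0\le g\le1$ and $0\le rg'(r)\le2$.

In the variable $s=t/(8M)$, the function $b$ is a multiple of $s^{-1}(\sin^2s/s)^M$. The integral of the latter over $[1,\frac32]$ is at least $0.4\cdot0.6^M$. Its integral over $[4,\infty)$ is at most $4^{-M}/M$, which is smaller. Hence $g(r)\ge\frac12$ for $r\ge64M$.

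Define $m(\xi)=P(\xi)g(|\xi|)/|\xi|^M$. By the Paley–Wiener–Schwartz theorem, $m$ is the Fourier transform of a distribution supported in $B_{1/4}$. It is real and even, vanishes on the lines, and satisfies
$$|m|\le1,\qquad|\partial_1m|\le\frac2{|\xi|}+\frac{M|\xi_2|}{|\xi|^2}.$$

Let $\phi$ be the Fourier transform of a fixed non-zero, real, even function in $C_c^\infty(-\frac18,\frac18)$. Define $u$ by
$$\hat u(\xi)=M^{-1/2}\,m(\xi)\,(\xi_1/M)^2\,\phi(\xi_1/M)\,\phi(\xi_2).$$
Then $u$ is a real ghost supported in $B_{1/2}$. The bounds on $m$ give $\|\hat u\|_2+M\|\partial_1\hat u\|_2\le C$. By Cauchy–Schwarz,
$$\|u\|_1\le CM^{-1/2}\,\|(1+M|x_1|)u\|_2\le CM^{-1/2}.$$
On the box $Z=[64M,65M]\times[-1,1]$ we have $m\ge\frac14$. Since $\phi$ is analytic and non-zero, $\int_Z|\hat u|^2\ge c$.

By (3.4) there is $\rho\in[\frac14,\frac12]$ with $\|1_{B_\rho}*u\|_2\ge cM^{-3/2}$. The function $h=1_{B_\rho}*u/\|u\|_1$ is a signed average of indicator functions of discs in $\mathcal K$. So $h\in\mathcal B$ is a ghost with $\|h\|_2\ge c/M$, which proves (i).

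For (ii) replace $B_\rho$ by the square $[-\rho/2,\rho/2]^2$. The average over $\rho\in[\frac14,\frac12]$ of the squared modulus of its Fourier transform is at least $cM^{-2}$ on $Z$. The same argument gives $\|h\|_2\ge cM^{-1/2}$.

*Part (iii).* Let $\Pi_d\subset L^2(B_{1/2})$ be the space of polynomials of degree at most $d$. The projection of such a function in a fixed direction is $\sqrt{1/4-s^2}$ times a polynomial in $s$ of degree at most $d$. The ghosts thus have codimension at most $M(d+1)$ in $\Pi_d$. Choose an orthonormal basis $(u_l)$ of these ghosts and extend it to an orthonormal basis $(v_l)$ of $\Pi_d$.

For $|\xi|\le d/2$, the Taylor polynomial of degree $d$ approximates $e^{ix\cdot\xi}$ on $B_{1/2}$ within $(e/4)^{d+1}\le\frac12$. Therefore $\sum_l|\hat v_l(\xi)|^2\ge c$ for these $\xi$. If $d$ is a large constant multiple of $M$, then
$$\sum_l\int_{|\xi|\le d/2}|\hat u_l|^2\ge cd^2-(2\pi)^2M(d+1)\ge\tfrac c2d^2 .$$

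Put $E_\rho(x)=(I-\mathcal L)1_{x+B_\rho}\in L^2$ for $x\in B_{1/2}$. Since $1_{B_\rho}*u_l$ is a ghost, $\int u_l(x)E_\rho(x)\,dx=1_{B_\rho}*u_l$. Bessel's inequality and (3.4) give
$$\int_{1/4}^{1/2}\int_{B_{1/2}}\|E_\rho(x)\|_2^2\,dx\,d\rho\ge\int_{1/4}^{1/2}\sum_l\|1_{B_\rho}*u_l\|_2^2\,d\rho\ge cd^{-3}d^2\ge\frac cM .$$
This proves (iii). ∎

### 3.3 Proof of Theorem 2.8

Fix an integer $N\ge8/p$. Define $\tilde\psi_\lambda$ by $\hat{\tilde\psi}_\lambda=\overline{\hat\psi_\lambda}/G$, and put
$$k_{\lambda\mu}=\psi_\lambda*\tilde\psi_\mu,\qquad d_{\lambda\mu}=\max\big(\|T_\lambda T_\mu^{-1}\|,\|T_\mu T_\lambda^{-1}\|\big)\ge1 .$$
Note that $|\det T_\lambda|=R_\lambda^{3/2}$, $|\det T_\mu|\le d_{\lambda\mu}^2|\det T_\lambda|$ and $R_\mu\le Cd_{\lambda\mu}R_\lambda$. The following almost orthogonality estimate, of the type known for parabolic molecules [12], is proved in the appendix.

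**Lemma 3.4.** *We have $\sum_\mu d_{\lambda\mu}^{-4}\le C$. If $L$ is large enough in terms of $N$, then*
$$|k_{\lambda\mu}(x)|+R_\lambda^{-2}|\Delta k_{\lambda\mu}(x)|\le\frac{C|\det T_\mu|}{(d_{\lambda\mu}+|T_\lambda x|)^N},\qquad|\tilde\psi_\lambda(x)|\le\frac{C|\det T_\lambda|}{\langle T_\lambda x\rangle^{N+3}} .$$

For $h\in L^1\cap L^2$ write $h_\lambda=\psi_\lambda*h$. Then
$$h=\sum_\lambda\tilde\psi_\lambda*h_\lambda,\qquad h_\lambda=\sum_\mu k_{\lambda\mu}*h_\mu .\tag{3.5}$$

The next lemma is a restricted isometry estimate for one subband. We put $s_\lambda=M/R_\lambda^2$.

**Lemma 3.5.** *We have $\|h_\lambda\|_2\le\|Ah_\lambda\|+Cs_\lambda^{-1/2}b_\lambda$, where $b_\lambda=\sum_\mu d_{\lambda\mu}^{4-N}\|h_\mu\|_1$.*

*Proof.* Write $R=R_\lambda$ and $u=(1-R^{-2}\Delta)h_\lambda$. Lemma 3.4, (3.5) and Young's inequality give
$$\|u\|_1\le Cb_\lambda,\qquad\|u\|_2\le CR^{3/4}b_\lambda .$$
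If $R>n$, then $R^{3/2}\le R^2/M$, and the claim follows from $\|h_\lambda\|_2\le\|u\|_2$.

Let $R\le n$. The high frequencies satisfy
$$\int\big(1-\chi(|\xi|/n)\big)|\hat h_\lambda|^2\le C(R/n)^4\|u\|_2^2\le C(R/n)^{1/2}R^{3/2}b_\lambda^2\le C\frac{R^2}Mb_\lambda^2 .$$
For the rest, consider
$$F(\theta)=\int\chi(r/n)|\hat h_\lambda(re_\theta)|^2|r|\,dr=R^2\iint u(x)\overline{u(x')}\,\kappa\big(Re_\theta\cdot(x-x')\big)\,dx\,dx',$$
where $\kappa(t)=\int\chi(Rr/n)\,|r|(1+r^2)^{-2}e^{-irt}dr$ is even.

The function $\chi(Rr/n)\,r|r|(1+r^2)^{-2}$ is bounded in $H^1(\mathbb R)$ uniformly in $R\le n$. Hence $\|\kappa'\|_1\le C$. For every $z$, the function $\theta\mapsto e_\theta\cdot z$ has at most two intervals of monotonicity in $[0,\pi]$. So $\theta\mapsto\kappa(Re_\theta\cdot z)$ has variation at most $2\|\kappa'\|_1$.

Lemma 3.1 now gives $|\mathcal E(F)|\le CM^{-1}R^2\|u\|_1^2$. Since $\sum w_\theta F(\theta)\le(2\pi)^2\|Ah_\lambda\|^2$, Plancherel's theorem completes the proof. ∎

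**Lemma 3.6.** *We have $\|h\|_p^p\le C\|\Psi h\|_p^p$.*

*Proof.* We use a Peetre maximal function, as in [24]. For $\mathbf x=(\lambda,x)$ and $\mathbf x'=(\mu,x')$ put
$$H(\mathbf x)=|h_\lambda(x)|,\qquad\varrho(\mathbf x,\mathbf x')=d_{\lambda\mu}+|T_\lambda(x-x')|,$$
and let $\int\cdot\,d\mathbf x'$ stand for $\sum_\mu|\det T_\mu|\int\cdot\,dx'$. The triangle inequality gives $\varrho(\mathbf x,\mathbf x'')\le\varrho(\mathbf x,\mathbf x')\varrho(\mathbf x',\mathbf x'')$.

The function $H^*(\mathbf x)=\sup_{\mathbf x'}\varrho(\mathbf x,\mathbf x')^{-N}H(\mathbf x')$ is finite, because $\|h_\mu\|_\infty\le CR_\mu^{3/4}\|h\|_2$. By (3.5), Lemma 3.4 and the submultiplicativity of $\varrho$,
$$H^*(\mathbf x)\le C\int\varrho^{-N}H\,d\mathbf x'\le C\,H^*(\mathbf x)^{1-p}\int\varrho^{-Np}H^p\,d\mathbf x' .$$
Divide by $H^*(\mathbf x)^{1-p}$, integrate in $x$ and sum over $\lambda$. This gives
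$$\sum_\lambda\int H^*(\lambda,x)^p\,dx\le C\sum_\mu\|h_\mu\|_p^p\sum_\lambda d_{\lambda\mu}^{4-Np}\le C\|\Psi h\|_p^p .$$
Finally, $|\tilde\psi_\lambda*h_\lambda(x)|\le CH^*(\lambda,x)$ by Lemma 3.4, so $|h(x)|^p\le C\sum_\lambda H^*(\lambda,x)^p$ almost everywhere. ∎

*Proof of Theorem 2.8.* Let $h=f^*-f$, so that $\|Ah\|\le2\varepsilon$ and $\|\Psi h\|_p<\infty$. Put
$$X=\sum_\lambda s_\lambda^{1-p/2}\|h_\lambda\|_2^p,\qquad Y=\sum_\lambda s_\lambda^{1-p}\|h_\lambda\|_1^p .$$
There are $O(\sqrt R)$ indices with $R_\lambda=R$, so $\sum s_\lambda\le CM$. Also $\sum\|Ah_\lambda\|^2\le c_2\|Ah\|^2$. Hölder's inequality shows that $X<\infty$ and
$$\sum_\lambda s_\lambda^{1-p/2}\|Ah_\lambda\|^p\le CM^{1-p/2}\varepsilon^p .$$

Raise the inequality in Lemma 3.5 to the power $p$, multiply by $s_\lambda^{1-p/2}$ and sum. Since $s_\lambda\le Cd_{\lambda\mu}^2s_\mu$ and $2p+2-Np\le-4$, we obtain
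$$X\le CM^{1-p/2}\varepsilon^p+CY .$$
With $\vartheta=p/(2-p)$ we have $\|h_\lambda\|_1\le\|h_\lambda\|_p^\vartheta\|h_\lambda\|_2^{1-\vartheta}$. Hence $Y\le(\|\Psi h\|_p^p)^\vartheta X^{1-\vartheta}$, and Young's inequality yields
$$X\le CM^{1-p/2}\varepsilon^p+C\|\Psi h\|_p^p .\tag{3.6}$$

Choose any sets $S_\lambda$ with $|S_\lambda|\le c_0s_\lambda$. The assumption $\|\Psi f^*\|_p\le\|\Psi f\|_p$ and the $p$-triangle inequality give the usual cone constraint
$$\|\Psi h\|_p^p\le2\sum_\lambda\int_{S_\lambda}|h_\lambda|^p+2\sum_\lambda\int_{\mathbb R^2\setminus S_\lambda}|\psi_\lambda*f|^p .$$
By Hölder's inequality the first sum is at most $c_0^{1-p/2}X$. Insert (3.6) and choose $c_0$ small enough to absorb the resulting multiple of $\|\Psi h\|_p^p$ into the left side. Taking the infimum over the sets $S_\lambda$ bounds $\|\Psi h\|_p^p$ as claimed. Lemma 3.6 then bounds $\|h\|_p^p$. ∎

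### 3.4 Proof of Corollary 2.9

For $\lambda\ne0$ let $\xi_\lambda$ and $\sqrt{R_\lambda}\,e$ be the two rows of $T_\lambda$, where $e$ is a coordinate unit vector. Put
$$q_\lambda(\xi)=\frac{\langle\eta\rangle}{\min(1,|\eta_1|)}\quad\text{for }\xi=T_\lambda^\top\eta=\eta_1\xi_\lambda+\eta_2\sqrt{R_\lambda}\,e,\qquad q_0(\xi)=\langle\xi\rangle .\tag{3.7}$$
For $\lambda\neq0$ we have $R_\lambda/q_\lambda\le|\xi|\le CR_\lambda q_\lambda$.

We claim that for each summand $a1_B$ there are points $x_\lambda^\pm$ with
$$|\psi_\lambda*(a1_B)(x)|\le C\sum_\pm\langle T_\lambda(x-x_\lambda^\pm)\rangle^{-N}.\tag{3.8}$$
This is clear for $\lambda=0$. Let $\lambda\ne0$ and $R=R_\lambda$, and let $H_B(\xi)=\max_{x\in B}x\cdot\xi$. The divergence theorem and stationary phase [13, Section 7.7] give the classical representation
$$\widehat{a1_B}(\xi)=\sum_\pm e^{-i\Phi_\pm(\xi)}b_\pm(\xi),\qquad\Phi_\pm(\xi)=\pm H_B(\pm\xi),\qquad|\partial^\gamma b_\pm(\xi)|\le C|\xi|^{-3/2-|\gamma|},$$
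for $\xi\ne0$ and $|\gamma|\le N$. The phases are smooth away from 0 and positively homogeneous of degree one.

We linearize them as in [26]. Consider one phase $\Phi$ on the half-plane $\eta_1>0$. By homogeneity,
$$\Phi(\xi)-\nabla\Phi(\xi_\lambda)\cdot\xi=\eta_1R\,g\Big(\frac{\eta_2}{\eta_1\sqrt R}\Big),$$
where $g(0)=g'(0)=0$ and all derivatives of $g$ of positive order are bounded uniformly in $\lambda$. The $\eta$-derivatives of the right side up to order $N$ are thus bounded by a fixed power of $q_\lambda$. Those of $b_\pm$ are bounded by $CR^{-3/2}q_\lambda^{N+3/2}$.

For $L$ large, the factor $\hat\psi(\eta)$ absorbs these powers and leaves a factor $q_\lambda^{-3}$. This factor is integrable and vanishes on $\eta_1=0$. Since $d\xi=R^{3/2}d\eta$, integrating by parts $N$ times bounds this part of $\psi_\lambda*(a1_B)(x)$ by $C\langle T_\lambda(x-\nabla\Phi(\xi_\lambda))\rangle^{-N}$. The half-plane $\eta_1<0$ is treated with $-\xi_\lambda$. This proves (3.8) with $x_\lambda^\pm=\nabla H_B(\pm\xi_\lambda)$.

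In particular, $\|\Psi f\|_p^p\le C\sum_\lambda R_\lambda^{-3/2}<\infty$. Let $S_\lambda$ be the union, over all summands and both signs, of the ellipses $|T_\lambda(x-x_\lambda^\pm)|\le t_\lambda$, where $t_\lambda^2=cMR_\lambda^{-1/2}$. For small $c$ we have $|S_\lambda|\le c_0M/R_\lambda^2$. Since $Np\ge8$,
$$\sigma_{c_0M}(\Psi f)_p^p\le C\sum_\lambda R_\lambda^{-3/2}\min(1,t_\lambda^{-6})\le C\sum_{j\ge0}2^{j/2}\min(2^{-3j/2},M^{-3})\le CM^{-2}.$$
Theorem 2.8 gives the first assertion. Clipping does not increase $|f-f^*|$ and makes it bounded. After clipping we therefore have $\|f-f^*\|_2^2\le C\|f-f^*\|_p^p$, which gives the second. ∎

## 4 Discussion and future work

Truncating the Fourier transform of a disc at frequency $n$ causes an error of order $n^{-1/2}$. On the class $\mathcal B$, this accuracy is reached with about $\sqrt n$ radial lines, and fewer lines cannot reach it. Linear methods need order $n$. For the redundancy problem raised in [21], Theorem 2.8 shows that the area occupied by the significant coefficients in each subband can replace their number.

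Several questions remain open.

- The optimal rate on all of $\mathcal B$ is proved for $(\mathrm P_S)$, whose computational cost we do not analyze. For $(\mathrm P_A)$ we prove this rate only for smooth phantoms, and we do not claim that it is optimal on that smaller class.
- Corollary 2.9 gives the same $L^2$-rate for all $p$. It does not explain the numerical advantage of small $p$ reported in [21].
- Our model has continuous data along each line, noise measured in the density-compensated norm, and undecimated shearlets. Discrete samples along the lines and decimated compactly supported frames [15] are not covered.
- Edges with isolated inflection points lie between parts (i) and (ii) of Theorem 2.6. The curvelet analysis of the Radon transform [5] and the local theory of view aliasing [14] may help to determine their rate.

## Appendix: Proof of Lemma 3.4

We use the notation (3.7). For $\lambda\ne0$ we have $|T_\lambda x|\asymp|\xi_\lambda\cdot x|+\sqrt{R_\lambda}\,|x|$.

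*Counting.* Suppose $d_{\lambda\mu}\le t$. Then $R_\mu/R_\lambda\in[1/(Ct),Ct]$. If $\lambda,\mu\neq0$, testing with a unit vector $x\perp\xi_\lambda$ gives $|\xi_\mu\cdot x|\le t\sqrt{R_\lambda}$. So the sine of the angle between $\xi_\lambda$ and $\xi_\mu$ is at most $Ct^{3/2}R_\mu^{-1/2}$. For fixed scale and fixed $\iota$, the directions $\xi_\mu$ are $cR_\mu^{-1/2}$-separated. Thus at most $Ct^2$ indices $\mu$ satisfy $d_{\lambda\mu}\le t$. For $\lambda=0$ this follows already from $R_\mu\le Ct$. Hence $\sum_\mu d_{\lambda\mu}^{-4}\le C$.

*Comparison of subbands.* Let $|x|_\xi=|\xi\cdot x|+\langle\xi\rangle^{1/2}|x|$ and $q=q_\lambda(\xi)$. By (3.7),
$$|\xi\cdot x|\le q|T_\lambda x|,\qquad|\xi_\lambda\cdot x|\le q|\xi\cdot x|+q^2\sqrt{R_\lambda}\,|x| .$$
Together with $R_\lambda/q\le|\xi|\le CR_\lambda q$, this gives
$$|x|_\xi\le Cq|T_\lambda x|,\qquad|T_\lambda x|\le Cq^3|x|_\xi .$$
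These two bounds also hold for $\lambda=0$. Therefore
$$d_{\lambda\mu}\le C\big(q_\lambda(\xi)\,q_\mu(\xi)\big)^3\qquad\text{for every }\xi.\tag{A.1}$$
For each $\xi$ some $\lambda$ satisfies $q_\lambda(\xi)\le3$. So (A.1) implies $\sum_\mu q_\mu(\xi)^{-12}\le C$.

*Derivatives.* Let $\partial_\lambda^\gamma$ denote differentiation with respect to $\eta=T_\lambda^{-\top}\xi$, with $|\gamma|\le N+3$. Definition 2.7, the chain rule and (A.1) give
$$|\partial_\lambda^\gamma\hat\psi_\mu|\le Cd_{\lambda\mu}^{|\gamma|}q_\mu^{-L}\le Cq_\lambda^{3|\gamma|}q_\mu^{3|\gamma|-L}.$$
For $L$ large, summation over $\mu$ yields $|\partial_\lambda^\gamma G|\le Cq_\lambda^{3|\gamma|}$. Since $G\ge c_1$, the same bound holds for $1/G$. Consequently,
$$|\partial_\lambda^\gamma\hat{\tilde\psi}_\lambda|\le Cq_\lambda^{3|\gamma|-L},\qquad|\partial_\lambda^\gamma\hat k_{\lambda\mu}|\le C(q_\lambda q_\mu)^{3|\gamma|-L}\le C\langle\eta\rangle^{-5}d_{\lambda\mu}^{-N-2}.$$
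The symbol of $R_\lambda^{-2}\Delta$ is a quadratic polynomial in $\eta$ with bounded coefficients. Fourier inversion and integration by parts in $\eta$ now give the bound for $\tilde\psi_\lambda$, as well as
$$|k_{\lambda\mu}(x)|+R_\lambda^{-2}|\Delta k_{\lambda\mu}(x)|\le C|\det T_\lambda|\,d_{\lambda\mu}^{-N-2}\langle T_\lambda x\rangle^{-N}.$$
Since $|\det T_\lambda|\le d_{\lambda\mu}^2|\det T_\mu|$, the lemma follows. ∎

## References

[1] B. Adcock, A. C. Hansen, C. Poon, B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma* 5, 2017.

[2] G. S. Alberti, A. Felisi, I. Güleken. On the sample complexity of Fourier compressed sensing: wavelets versus shearlets. arXiv:2607.20020.

[3] G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso. Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.

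[4] J. Bigot, C. Boyer, P. Weiss. An analysis of block sampling strategies in compressed sensing. *IEEE Trans. Inform. Theory* 62, 2016.

[5] E. J. Candès, D. L. Donoho. Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* 30, 2002.

[6] E. J. Candès, Y. C. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31, 2011.

[7] E. J. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory* 52, 2006.

[8] V. Chandrasekaran, B. Recht, P. A. Parrilo, A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[9] C. Dossal, V. Duval, C. Poon. Sampling the Fourier transform along radial lines. *SIAM J. Numer. Anal.* 55, 2017.

[10] R. J. Gardner, P. McMullen. On Hammer's X-ray problem. *J. London Math. Soc.* 21, 1980.

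[11] M. Genzel, G. Kutyniok, M. März. $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed? arXiv:1710.04952.

[12] P. Grohs, G. Kutyniok. Parabolic molecules. *Found. Comput. Math.* 14, 2014.

[13] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. 2nd ed., Springer, 1990.

[14] A. Katsevich. Analysis of view aliasing for the generalized Radon transform in $\mathbb R^2$. *SIAM J. Imaging Sci.* 17, 2024.

[15] P. Kittipoom, G. Kutyniok, W.-Q Lim. Construction of compactly supported shearlet frames. *Constr. Approx.* 35, 2012.

[16] F. Krahmer, D. Needell, R. Ward. Compressive sensing with redundant dictionaries and structured measurements. arXiv:1501.03208.

[17] G. Kutyniok, W.-Q Lim. Optimal compressive imaging of Fourier data. arXiv:1510.05029.

[18] G. Kutyniok, W.-Q Lim, R. Reisenhofer. ShearLab 3D: faithful digital shearlet transforms based on compactly supported shearlets. *ACM Trans. Math. Software* 42, 2016.

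[19] B. F. Logan. The uncertainty principle in reconstructing functions from projections. *Duke Math. J.* 42, 1975.

[20] M. Longinetti. An isoperimetric inequality for convex polygons and convex sets with the same symmetrals. *Geom. Dedicata* 20, 1986.

[21] J. Ma. Stable reconstructions for the analysis formulation of $\ell^p$-minimization using redundant systems. arXiv:1509.05512.

[22] H. N. Mhaskar, F. J. Narcowich, J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70, 2001.

[23] F. Natterer. *The Mathematics of Computerized Tomography*. SIAM, 2001.

[24] V. S. Rychkov. On a theorem of Bui, Paluszyński, and Taibleson. *Proc. Steklov Inst. Math.* 227, 1999.

[25] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. 2nd ed., Cambridge University Press, 2014.

[26] A. Seeger, C. D. Sogge, E. M. Stein. Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 1991.
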